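# The Exact Price of the Horizon in Zero-Shot Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single time-homogeneous MDP with total reward at most one, the horizon $H$ has almost no effect on sample complexity. We determine its effect on generalization across environments. Consider environments with $S$ non-terminal states that pay a reward only when the agent stops, and that differ in their rewards and in the transitions of $m$ state-action pairs. To compete with the best Markov policy at a fixed accuracy, on the order of
$$(\log H)^{(m(S^2-1)+1)/2}$$
training environments are necessary in the worst case, and this number times $\log\log H$ is sufficient. For unrestricted time-homogeneous tabular environments with $A$ actions, the exponent is $AS^3/2+O(AS^2+S^3)$.

## 1 Introduction

The thesis of Wang [1] contains two results on reinforcement learning (RL). Chapter 3 shows that model-based RL is nearly horizon-free when transitions are time-homogeneous and the total reward lies in $[0,1]$. Chapter 4 studies zero-shot generalization (ZSG), where a policy is trained on $n$ sampled environments and tested on a new one. Its algorithm PERM has a supervised learning error of order $\sqrt{\log\mathcal N/n}$, where $\mathcal N$ is a covering number of the policy class. For tabular Markov policies, $\log\mathcal N$ is linear in $H$.

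A time-homogeneous environment has a number of parameters that does not grow with $H$, so one might expect the assumptions of Chapter 3 to remove this dependence. We ask:

> *How many training environments does ZSG need under the assumptions of horizon-free RL?*

Our contributions are as follows. Write
$$\alpha(S,m)=\frac{m(S^2-1)+1}{2}.$$

- **A lower bound.** Every learner needs $\Omega((\log H)^{\alpha(S,m)})$ environments, even if it sees each one exactly. Two non-terminal states and one varying transition probability already force $\Omega(\log^2H)$.
- **A matching upper bound.** When rewards are paid on stopping, empirical risk minimization matches the lower bound up to a factor $\log\log H$. For general rewards we obtain the leading term of the exponent.
- **A curvature inequality for Markov chains.** The upper bound rests on a one-sided second-order perturbation bound for time-inhomogeneous chains (Lemma 5.5). It explains why the exponent can be a half-integer.

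| Result | Environments | Training environments needed |
|---|---|---|
| [2], PERM [1] | tabular | $\tilde O(H)$ |
| Theorem 4.1 | reward on stopping | $\Omega((\log H)^{\alpha})$ |
| Theorem 5.1 | reward on stopping | $O((\log H)^{\alpha}\log\log H)$ |
| Theorem 5.4 | time-homogeneous tabular | $(\log H)^{AS^3/2+O(AS^2+S^3)}$ |

*Table 1: Dependence on $H$, with $S,A,m$ and the accuracy fixed.*

## 2 Related Work

**Horizon-free RL.** Jiang and Agarwal [3] asked whether long horizons are costly when returns are normalized. For one tabular MDP, the dependence on $H$ was made logarithmic in [4] and is absent from the regret bounds of [5, 6]. Chen [7] separates this setting from contextual bandits by a factor of order $\sqrt{\log\log\log S}$. These works count episodes in one environment, whereas we count environments.

**Generalization in RL.** Ye et al. [2] bound the number of training environments by the log-covering number of the policy class, and [1] carries this over to offline data. Rimon et al. [8] study history-dependent meta-RL through density estimation. The bounds in these works are polynomial in the horizon.

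**The coin problem.** A Markov policy acts like a read-once branching program whose width is the number of states. Brody and Verbin [9] and Steinberger [10] studied the smallest coin bias that such programs can detect. For width $w$ and length $T$, the first-order sensitivity to a fair coin is $O(\log T)^{w-2}$ [11], and [12] bounds the higher orders. Our Lemma B.1 extends the first-order bound to arbitrary transition rows, with an exponent that depends on the rank of the perturbed entry. First-order bounds alone do not give $\alpha$.

**Borrowed techniques.** Lemma A.2 is the classical amplification by alternating formulas [13, 9]. Our use of convexity follows the entropy bounds of Dudley [14] and Bronshtein [15]. The potential in Lemma D.1 is in the spirit of the mean-width argument of [16].

## 3 Preliminaries

**Environments.** The states are $[S]\cup\{\bot\}$ with $S\ge2$, and $\bot$ is absorbing with reward zero. The actions are $[A]$. An episode starts in state 1 and lasts $H$ steps. A *skeleton* divides $[S]\times[A]$ into three kinds of pairs:

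- *stopping* pairs, which lead to $\bot$;
- *fixed* pairs, each with a given transition row in $\Delta([S])$;
- $m\ge1$ *variable* pairs.

An environment $M$ assigns a row in $\Delta([S])$ to each variable pair and a reward in $[0,1]$ to each stopping pair. All other rewards are zero. Thus $M$ is time-homogeneous and its total reward lies in $[0,1]$.

**ZSG gap.** As in [1], $\Pi$ is the class of Markov policies $\pi=(\pi_h)_{h\le H}$, and $V_M^\pi$ is the value of $\pi$ in $M$. For a distribution $\mu$ over environments with a common skeleton, let
$$\mathrm{SubOpt}(\hat\pi)=\max_{\pi\in\Pi}\mathbb E_{M\sim\mu}V_M^\pi-\mathbb E_{M\sim\mu}V_M^{\hat\pi}.$$

**Learners.** A learner knows the skeleton and observes i.i.d. environments $M_1,\dots,M_n\sim\mu$ exactly. It can therefore simulate any fixed rule for collecting offline or online data in them. It may output any policy, including a history-dependent one. Let $n_\varepsilon(H)$ be the least $n$ such that, for every skeleton, some learner has $\mathbb E\,\mathrm{SubOpt}\le\varepsilon$ for every $\mu$.

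**Notation.** The number of free transition parameters is $D=m(S-1)$, so
$$\alpha=\alpha(S,m)=\frac{mS(S-1)}2+\frac{D+1}2.$$
The symbols $\lesssim$ and $\gtrsim$ hide constants independent of $H$, $n$, the policy and the environment.

## 4 Lower Bound

**Theorem 4.1.** *Let $1\le m\le S(A-2)-2$. There are a skeleton and a constant $c>0$ such that, for all large $H$, all $n$ and every learner, some $\mu$ has*
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge\frac1{20}\min\Big\{1,\sqrt{c(\log H)^\alpha/n}\Big\}.$$

*Proof.* See Appendix A.

**Remark 4.2.** The exponent is unbounded. Hence no guarantee of the form $n\le C(S,A,\varepsilon)(\log H)^{c}$ holds with a universal $c$, in contrast to the single-environment bounds of [1].

**Remark 4.3.** The cost comes from the comparator's use of the step index. Against the $A^S$ deterministic stationary policies, $O(S\log A/\varepsilon^2)$ environments suffice.

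**Proof sketch.** The comparator treats its state as memory and the variable pairs as dice. Let $L\asymp\log H$. We put the entries of each row on widely separated scales, so that reading the $j$-th largest entry occupies only $j$ states. Each remaining state improves the resolution by a factor $L$, and the logarithm of the entry ranges over an interval of length $L$. This gives $L^{mS(S-1)/2}$ distinguishable cells.

Inside a cell, the policy can stop on one side of a hyperplane with margin $1/L$. By peeling nested paraboloids, it isolates $L^{(D+1)/2}$ environments one after another. It can therefore memorize $L^\alpha$ labels.

## 5 Upper Bound

Define the uniform deviation
$$\Delta_n=\sup_{\pi\in\Pi}\Big|\frac1n\sum_{i=1}^nV_{M_i}^\pi-\mathbb E_{M\sim\mu}V_M^\pi\Big|.$$

**Theorem 5.1.** *For every $\varepsilon>0$ there is $C=C(S,A,\varepsilon)$ such that, for all $H\ge3$, every skeleton and every $\mu$,*
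$$n\ge C(\log H)^\alpha\log\log H\quad\Longrightarrow\quad\mathbb E\Delta_n\le\varepsilon.$$

*Proof.* See Appendix D.

A policy that maximizes the empirical average value has gap at most $2\Delta_n$. Together with Theorem 4.1, this gives our main result.

**Corollary 5.2 (Exact exponent).** *For fixed $1\le m\le S(A-2)-2$ and $0<\varepsilon<1/20$, and all large $H$,*
$$(\log H)^{\alpha(S,m)}\lesssim n_\varepsilon(H)\lesssim(\log H)^{\alpha(S,m)}\log\log H.$$

The same bound replaces the supervised learning error of PERM.

**Corollary 5.3 (Offline data).** *Suppose that $\hat V_i^\pi\le V_{M_i}^\pi$ for all $i$ and $\pi$. Let $\hat\pi$ maximize $\sum_i\hat V_i^\pi$ over $\Pi$, and let $\pi^*\in\Pi$ be optimal for $\mu$. Then*
$$\mathrm{SubOpt}(\hat\pi)\le2\Delta_n+\frac1n\sum_i\big(V_{M_i}^{\pi^*}-\hat V_i^{\pi^*}\big).$$

*Proof.* We have $\sum_iV_{M_i}^{\hat\pi}\ge\sum_i\hat V_i^{\hat\pi}\ge\sum_i\hat V_i^{\pi^*}$. Apply the definition of $\Delta_n$ to $\hat\pi$ and $\pi^*$. ∎

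We can also drop the skeleton.

**Theorem 5.4 (General tabular environments).** *Consider all time-homogeneous MDPs with $S$ states in total, $A$ actions, rewards in $[0,1]$ and total reward at most one. Suppose $S\ge3$ and $m_0:=(S-1)(A-2)-2\ge1$. For fixed $\varepsilon<1/20$ and large $H$, the number $n$ of training environments needed satisfies*
$$(\log H)^{\alpha(S-1,m_0)}\lesssim n\lesssim(\log H)^{\alpha(S,SA)+1}\log\log H.$$
*Both exponents equal $AS^3/2+O(AS^2+S^3)$.*

*Proof.* See Appendix D.3.

### 5.1 Proof Sketch of Theorem 5.1

The key step is the following inequality, proved in Appendices B and C.

**Lemma 5.5 (Curvature).** *Let $L\ge1$ and $1\le T\le e^L$. Let $Q_0,\dots,Q_{T-1}$ be stochastic $S\times S$ matrices with entries at least $e^{-L}$, and let the matrices $\dot Q_t$ have zero row sums. Suppose that for each row $q$ of each $Q_t$, with corresponding row $\dot q$ of $\dot Q_t$, there is an ordering $q(y_1)\ge\dots\ge q(y_S)$ such that*
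$$|\dot q(y_j)|\le L^{j-S}q(y_j),\qquad j=2,\dots,S.$$
*Let $u(z)$ be any entry of $(Q_0+z\dot Q_0)\cdots(Q_{T-1}+z\dot Q_{T-1})$. Then, with $C$ depending only on $S$,*
$$|(\ln u)'(0)|\le CL,\qquad(\ln u)''(0)\ge-CL.$$

The slope is of order $L$, but the negative curvature is of order $L$ rather than $L^2$.

To use the lemma, we restart the agent whenever it stops. Its value can be recovered from finitely many factorial moments of the stopping events. These moments increase with time, and their logarithms inherit the bounds of Lemma 5.5. In each of $L^{mS(S-1)/2}$ cells, the whole evolution of a superlevel set is then described by $L^{(D+1)/2}$ balls. Counting these descriptions bounds $\Delta_n$.

## 6 Conclusion and Future Work

We determined the exponent of $\log H$ in ZSG when rewards are paid on stopping, and its leading term for general tabular environments. Three questions remain. The first is whether the factor $\log\log H$ is needed. The second is the dependence on $\varepsilon$ in Theorem 5.1, which we did not optimize. The third is the exact exponent when all rows vary and rewards are paid at every step.

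## Appendix A. Proof of Theorem 4.1

Let $L=\lfloor\ln H/((S+1)(2S+5))\rfloor$ and $B=e^{(2S+5)L}$, so that $B^{S+1}\le H$. We take $H$ large in terms of $S$ and $m$.

### A.1 The skeleton and its instructions

States are read modulo $S$. Action 1 sends $s$ to $s+1$. Action 2 sends state 2 to state 1 and fixes the other states. Among the remaining pairs, choose two stopping pairs $e_1,e_2$ and $m$ variable pairs, and make the rest self-loops. A variable pair $e=(s,a)$ leads to $s+j$ with probability $p_{e,j}$, for $j\in[S]$.

A Markov policy can carry out each of the following instructions in $O(1)$ steps.

- **Move** applies any given map $[S]\to[S]$. Playing action 1 in state 1 and action 2 elsewhere swaps states 1 and 2. This swap and the shift generate all permutations. With action 2 we can then merge any two states, and every map is a sequence of merges followed by a permutation.
- **Roll$(e)$** sends state 1 to state $j$ with probability $p_{e,j}$ and fixes the other states. For $e=(s,a)$, shift $s-1$ times, play $a$ in state $s$ and action 1 elsewhere, and shift $S-s$ times.
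- **Stop$(i)$** stops through $e_i$ if the agent is in state 1, and fixes the other states. It is implemented in the same way.

Any fixed sequence of instructions is therefore a deterministic Markov policy.

### A.2 Measuring one coordinate

A *coordinate* is a pair $(e,j)$ with $e$ variable and $2\le j\le S$. There are $D$ coordinates. A level-0 formula for $(e,j)$ is true when a roll of $e$ has outcome $j$. A level-$(k+1)$ formula is the NOR of independent copies of a level-$k$ formula.

We draw the outcomes of all rolls in advance. A roll in a formula for $(e,j)$ *overflows* if its outcome exceeds $j$.

**Lemma A.1.** *Every level-$k$ formula with $j+k\le S$ has a probe, meaning an instruction sequence with the following behavior when no roll overflows. From state 1 it ends in state $j+k$ if the formula is true, and in state 1 otherwise. It fixes all states $\ge j+k$. Its length is $O(1)$ per roll.*

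*Proof.* For $k=0$, roll and then move the states $1,\dots,j-1$ to state 1. For level $k+1$, run the probes of the copies in sequence. The agent ends in state 1 if all copies are false, and in state $j+k$ otherwise. Then apply the map that sends $1$ to $j+k+1$, sends $j+k$ to $1$, and fixes the rest. ∎

**Lemma A.2.** *Let $k=S-j$ and $\beta=\ln(10D)$, and let $I=[a,ae^{\beta L^{-k}}]\subseteq[B^{-j}e^{-L},B^{-j}]$. There are $u_I\in(0,1]$ and a level-$k$ formula with at most $u_IB^je^{2SL}$ rolls that is false with probability $\exp(-u_Ih_I(p_{e,j}))$. The function $h_I\ge0$ is continuous and monotone, in a direction that depends only on $k$. It is at most $1$ at one endpoint of $I$ and at least $10D$ at the other.*

*Proof.* Put $\beta_i=\beta L^{i-k}$. We build level-$i$ formulas that are true with probability at least $x_i$ at one endpoint, and at most $y_i:=x_ie^{-\beta_i}$ at the other. For $i=0$, let $x_0$ be the right endpoint of $I$.

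Given level $i$, take the NOR of $M_i=\lceil L/(-\ln(1-y_i))\rceil$ copies, and set
$$x_{i+1}=(1-y_i)^{M_i}\in[e^{-L}/2,\,e^{-L}].$$
At one endpoint the NOR is true with probability at least $x_{i+1}$. At the other, Bernoulli's inequality bounds this probability by
$$(1-e^{\beta_i}y_i)^{M_i}\le x_{i+1}^{\exp(\beta_i)}\le x_{i+1}e^{-L\beta_i}.$$
This completes the induction.

Let $u_I=-\ln(1-y_k)$. Convexity gives $-\ln(1-x_k)\ge e^\beta u_I$, which proves the endpoint claims. Each NOR reverses the direction of monotonicity.

For the size, $M_0\le B^je^{2L}$ and $M_i\le e^{2L}$ for $i\ge1$. Also $u_I\ge B^{-j}e^{-L}$ if $k=0$, and $u_I\ge e^{-2L}$ otherwise. ∎

### A.3 The environments

For each coordinate $(e,j)$, choose $\lfloor L^{S-j+1}/\beta\rfloor$ intervals as in Lemma A.2 with disjoint interiors. Number them in the direction in which the functions $h_I$ increase. A *box* is a choice of one interval $I_c$ for each coordinate $c\in[D]$. There are $\asymp L^{mS(S-1)/2}$ boxes.

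Let $K$ be a large constant. Let $\Gamma\subseteq[1,2]^D$ consist of the points
$$x=\Big(y,\ b+\frac1{2D}\sum_{c<D}(2-y_c)^2\Big).$$
Here $y$ ranges over a grid of spacing $\sqrt{2DK/L}$ in $[1,3/2]^{D-1}$, and $b$ ranges over a grid of spacing $K/L$ in $[1,3/2]$. To $x$ we attach the linear form
$$\Lambda_x(v)=v_D+\frac1D\sum_{c<D}(2-y_c)v_c.$$
Its coefficients $\lambda_c$ lie in $[1/(2D),1]$, and $\Lambda_x(x)\le3$. For $x'\in\Gamma$ with parameters $(y',b')$,
$$\Lambda_x(x')-\Lambda_x(x)=b'-b+\frac{|y'-y|^2}{2D}.\tag{1}$$

Let $Z$ be the set of pairs $z=(\text{box},x)$ with $x\in\Gamma$. Its size is $N\asymp L^\alpha$. By the intermediate value theorem, we can give $z$ transition probabilities $p_c\in I_c$ with $h_{I_c}(p_c)=x_c$. The entries $p_{e,1}$ take the remaining mass.

Order $Z$ box by box, with the boxes sorted by the sum of their interval numbers. Within a box, sort by increasing $b$. Break ties arbitrarily.

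### A.4 Memorizing labels

**Lemma A.3.** *For every $\sigma\in\{1,2\}^Z$ there is a Markov policy that always stops and that, under the transitions of each $z\in Z$, stops through $e_{\sigma_z}$ with probability at least $9/10$.*

*Proof.* A *trial* for $z=(\text{box},x)$ runs $\lceil L\lambda_c/u_{I_c}\rceil$ probes of the formula for $I_c$, for every $c$. It then executes Stop$(\sigma_z)$ and moves all non-terminal states to state 1. The trial *fires* if all its formulas are false. Without overflow, an agent that begins the trial stops in it exactly when it fires.

The policy goes through $Z$ in order and runs $\lceil4e^{L\Lambda_x(x)+2D}\rceil$ trials for each $z$. It ends with Stop$(1)$.

*Length and overflow.* The number of rolls for a coordinate $(e,j)$ is at most
$$N\cdot5e^{3L+2D}\cdot2L\cdot B^je^{2SL}\le B^{j+1}e^{-L}.$$
So the policy uses at most $H$ steps. Each such roll overflows with probability at most $SB^{-j-1}$. The probability of any overflow is thus at most $DSe^{-L}$.

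*The correct trials.* Under the transitions of $z$, a trial for $z$ fires with probability at least $e^{-L\Lambda_x(x)-2D}$. The term $2D$ accounts for rounding. The probability that none of these trials fires is at most $e^{-4}$.

*Earlier trials.* Let $z$ precede $z'$, and let $p'$ be the transitions of $z'$. Under $p'$, a trial for $z$ fires with probability at most $e^{-L\Lambda_x(v)}$, where $v_c=h_{I_c}(p'_c)$.

If the boxes differ, then $z'$ has a later interval in some coordinate $c$. Hence $v_c\ge10D$ and $\Lambda_x(v)\ge5$. If the boxes agree, then $v=x'$ and (1) applies. The probability that some earlier trial fires is therefore at most
$$5e^{2D}\Big(Ne^{-2L}+\sum_{(i,w)\in(\mathbb Z_{\ge0}\times\mathbb Z^{D-1})\setminus\{0\}}e^{-K(i+|w|^2)}\Big).$$
This is below $1/25$ for large $K$ and $L$. The three error probabilities sum to less than $1/10$. ∎

### A.5 The statistical argument

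We use Assouad's method. Let $\gamma=\frac13\min\{1,\sqrt{N/n}\}$. Under $\mu_\sigma$, draw $z$ uniformly from $Z$. Then draw a label $i\in\{1,2\}$ that equals $\sigma_z$ with probability $(1+\gamma)/2$. The environment has the transitions of $z$. It pays 1 at $e_i$ and 0 at the other stopping pair.

For any policy, let $q_z(i)$ be its probability of stopping through $e_i$ under $z$. This does not depend on the label, which is not revealed before stopping. The policy's average value is at most
$$\frac{1-\gamma}2+\frac\gamma N\sum_zq_z(\sigma_z),$$
with equality if it always stops. By Lemma A.3, the best Markov policy has value at least $(1-\gamma)/2+0.9\gamma$.

Flipping one $\sigma_z$ changes the law of the sample by at most $4\gamma^2n/N$ in KL divergence. By Pinsker's inequality, the change in total variation is less than $1/2$. For uniformly random $\sigma$, the learner's policy therefore has $\mathbb Eq_z(\sigma_z)\le3/4$ for each $z$. Some $\sigma$ then has expected gap at least $0.15\gamma$. ∎

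## Appendix B. Variation Bounds for Narrow Chains

A *chain* has finite layers $0,\dots,T$, an initial distribution $d_0$, and substochastic matrices $Q_t$ from layer $t$ to layer $t+1$. Set $d_{t+1}=d_tQ_t$. The chain is *conservative* if all $Q_t$ are stochastic. It has *width $k$* if each layer has at most $k$ states. A function $f=(f_t)$ is *superharmonic* if $Q_tf_{t+1}\le f_t$, and *harmonic* if equality holds.

For $j\ge2$, define
$$\mathrm{osc}_j(q,f)=\max_{|J|=j}\big(\min_Jq\big)\big(\max_Jf-\min_Jf\big),$$
$$\Omega_j(f)=\sum_{t<T}\sum_sd_t(s)\,\mathrm{osc}_j(Q_t(s,\cdot),f_{t+1}).$$
An empty maximum is zero. Both quantities are seminorms in $f$ and are monotone in the transition probabilities.

In a conservative chain, call $\Phi$ *$k$-sparse with drift $\delta$* if the following hold:

- $\Phi_t$ takes values in $[0,1]$ and is nonzero on at most $k$ states;
- the numbers $\delta_t$ lie in $[0,1]$, and $\delta_T=0$;
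- $Q_t\Phi_{t+1}\le\bar\Phi_t:=\Phi_t+\delta_t$.

The associated Doob transform is
$$R_t(s,y)=Q_t(s,y)\Phi_{t+1}(y)/\bar\Phi_t(s),$$
with $0/0=0$. Started from any state $s$ at time $\tau$, it is a chain of width $k$ when $k\ge1$. We write $\mathbb E^R_{\tau,s}$ for its expectation, and sums along a trajectory end when it is killed. With products taken pointwise,
$$d_{t+1}\bar\Phi_{t+1}=(d_t\bar\Phi_t)R_t+\delta_{t+1}d_{t+1}.\tag{2}$$

**Lemma B.1.** *Consider a conservative chain, and let $\ell\ge\max\{1,\ln T\}$. The following bounds hold with constants depending only on $k$.*

*(a) If $\Phi$ is $k$-sparse, $j\le k+1$ and $\bar\Phi_\tau(s)\ge e^{-\ell}$, then*
$$\mathbb E^R_{\tau,s}\sum_{\tau\le t<T}\frac{\mathrm{osc}_j(Q_t(s_t,\cdot),\Phi_{t+1})}{\bar\Phi_t(s_t)}\lesssim\ell^{k-j+2}.$$

*(b) If the width is $k$ and $f\in[0,1]$ is superharmonic, then $\Omega_j(f)\lesssim\ell^{k-j+1}(\langle d_0,f_0\rangle+e^{-\ell})$.*

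*(c) If the width is $k$ and $f\in[0,1]$ is harmonic, then $\Omega_j(f)\lesssim\ell^{k-j}$.*

*Proof.* Fix $j$. Parts (b) and (c) are trivial for $k<j$. Assume (b) for some $k\ge j-1$. Steps 1–3 prove (a) for $k$ and (b) for $k+1$.

**Step 1: allowing killing.** We claim that $\Omega_j(f)\lesssim\ell^{k-j+1}$ for superharmonic $f\in[0,1]$ in every chain of width $k$, conservative or not.

Cut time into epochs, ending each one at the first step after which its initial mass has halved, or at time $T$. Consider an epoch with initial mass $w$. Its last step contributes at most $w$. In the rest of the epoch, every layer has a state that survives this part with probability at least $1/2$.

On this part, restart killed mass at a uniform state of the next layer. This gives a conservative chain $\bar Q\ge Q$. Each restart is the last with probability at least $1/(2k)$. So the expected number $\nu_t(s)$ of future restarts is at most $2k$.

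If $c_t$ is the killing probability, then $\nu_t=c_t+\bar Q_t\nu_{t+1}$ and $\bar Q_tf_{t+1}\le f_t+c_t$. Thus $\nu$ and $f+\nu$ are both superharmonic for $\bar Q$. By (b), the epoch contributes $O(w\ell^{k-j+1})$. The masses $w$ sum to at most 2, which proves the claim.

**Step 2: proof of (a).** Fix a step with row $q=Q_t(s_t,\cdot)$. Put $\tilde q=R_t(s_t,\cdot)$ and $\varphi=\bar\Phi_t(s_t)$. Choose a maximizing set $J$. Let $p=\min_Jq$, and let $v_-\le v_+$ be the extreme values of $\Phi_{t+1}$ on $J$. The summand is $p(v_+-v_-)/\varphi$. There are three cases.

*Case 1: $v_+\le e^{-2\ell}$.* The function $1/\bar\Phi$ is superharmonic for $R$. So these steps contribute at most $Te^{-2\ell}/\bar\Phi_\tau(s)\le1$.

*Case 2: $v_+>e^{-2\ell}$ and $v_-\ge v_+/2$.* Choose a power of two $\lambda$ with $\lambda\le v_-<2\lambda$. The function $f^\lambda=\min\{1,\lambda/\Phi\}$ is superharmonic for $R$, and
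$$\mathrm{osc}_j(\tilde q,f^\lambda_{t+1})\ge\frac{pv_-}\varphi\Big(\frac\lambda{v_-}-\frac\lambda{v_+}\Big)\ge\frac{p(v_+-v_-)}{4\varphi}.$$
Only $O(\ell)$ values of $\lambda$ occur. By Step 1, these steps contribute $O(\ell^{k-j+2})$.

*Case 3: $v_-<v_+/2$.* Let $\bar v=\langle q,\Phi_{t+1}\rangle$, and define
$$\mathcal H_t=\sum_y\tilde q(y)\ln\big(\Phi_{t+1}(y)/\bar v\big).$$
The inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ shows that $\mathcal H_t\ge0$ at every step. In the present case it gives
$$\varphi\mathcal H_t\ge p(\sqrt{v_+}-\sqrt{v_-})^2/2\ge pv_+/24.$$
The survival probability of the step is $c=\bar v/\varphi$. Since $c\ln(1/c)\le1-c$,
$$\mathcal H_t\le\sum_y\tilde q(y)\ln\big(\bar\Phi_{t+1}(y)/\varphi\big)+(1-c).$$
The logarithms telescope, $\bar\Phi\le2$, and the chain is killed at most once. Therefore
$$\mathbb E^R_{\tau,s}\sum_t\mathcal H_t\le\ell+2.\tag{3}$$
Since $k-j+2\ge1$, this proves (a).

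**Step 3: proof of (b) for $k+1$.** By (2), $\Omega_j(\Phi)$ is a weighted sum of the left sides of (a). The weights are $d_0(s)\bar\Phi_0(s)$ for $\tau=0$, and $\delta_\tau d_\tau(s)$ for $\tau\ge1$.

Apply (a) with $3\ell$ in place of $\ell$. The starts with $\bar\Phi_\tau(s)<e^{-3\ell}$ have total weight at most $Te^{-3\ell}$, and each has left side at most $T$. Hence
$$\Omega_j(\Phi)\lesssim\ell^{k-j+2}\Big(\langle d_0,\Phi_0\rangle+\sum_t\delta_t+e^{-\ell}\Big).\tag{4}$$

Now let $f$ be superharmonic in a conservative chain of width $k+1$. The minima $a_t=\min f_t$ are nonincreasing. The function $\Phi_t=f_t-a_t$ is $k$-sparse with drift $\delta_t=a_t-a_{t+1}$. Moreover $\Omega_j(f)=\Omega_j(\Phi)$ and $\langle d_0,\Phi_0\rangle+\sum_t\delta_t\le\langle d_0,f_0\rangle$. So (4) gives (b), and the induction is complete.

**Step 4: proof of (c).** Let $j\le k$, $a_t=\min f_t$ and $b_t=\max f_t$. The intervals $[a_t,b_t]$ grow with $t$. Let $\delta_t$ be the increase in their length from $t$ to $t+1$.

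Put $\chi_t(v)=\min\{v-a_t,b_t-v\}$ and $\Phi_t=\chi_t(f_t)$. By concavity,
$$Q_t\Phi_{t+1}\le\chi_{t+1}(f_t)\le\Phi_t+\delta_t.$$
So $\Phi$ is $(k-2)$-sparse. The gaps $\gamma_t=\chi_{t+1}(f_t)-Q_t\Phi_{t+1}$ satisfy $\sum_t\langle d_t,\gamma_t\rangle\le2$, by telescoping.

For a row $Q_t(s,\cdot)$, define $p,v_-,v_+$ as in Step 2, now for $f_{t+1}$. We claim that
$$p(v_+-v_-)\le p\,|\chi_{t+1}(v_+)-\chi_{t+1}(v_-)|+\gamma_t(s).$$
Let $o$ be the midpoint of $[a_{t+1},b_{t+1}]$. If $v_\pm$ lie on the same side of $o$, the first term on the right already equals the left side. Otherwise it falls short by $2p\min\{v_+-o,o-v_-\}$. This is at most
$$\gamma_t(s)=2\min\{Q_t(f_{t+1}-o)^+(s),\ Q_t(f_{t+1}-o)^-(s)\}.$$

For $j<k$, the claim gives $\Omega_j(f)\le\Omega_j(\Phi)+2$, and (4) applies. For $j=k$, the set $J$ is the whole layer, so $\chi_{t+1}(v_\pm)=0$ and $\Omega_j(f)\le2$. ∎

## Appendix C. Proof of Lemma 5.5

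Write $\eta_j=L^{j-S}$ and $\xi_t=\dot Q_t/Q_t$ entrywise, so that $|\xi_t|\le S$. Primes denote derivatives at $z=0$. For every row $q$ and every function $f$,
$$|\langle\dot q,f\rangle|=\Big|\sum_{j\ge2}\dot q(y_j)\big(f(y_j)-f(y_1)\big)\Big|\le\sum_{j\ge2}\eta_j\,\mathrm{osc}_j(q,f).\tag{5}$$

Let layer 0 consist of the starting state alone, and let $d_t^z$ be the law at time $t$ under $Q+z\dot Q$. We have $d_\tau'(s)=\sum_{t<\tau}d_t\dot Q_tf_{t+1}$, where $f_t=\mathbb P(s_\tau=s\mid s_t=\cdot)$ is harmonic. By (5) and Lemma B.1(c),
$$|d_\tau'(s)|\lesssim1.\tag{6}$$

**Step 1: a decomposition.** Let $g_t(s)$ be the probability, at $z=0$, of ending in the target state from state $s$ at time $t$. Set $\Phi_t=g_t-\min g_t$ and $\delta_t=\min g_t-\min g_{t+1}$. Then $\Phi$ is $(S-1)$-sparse, and
$$\Phi_0=0,\qquad\Phi_T=g_T,\qquad\sum_t\delta_t=u(0)\ge e^{-L}.$$
Since $Q_t\Phi_{t+1}=\bar\Phi_t$, the transform $R$ is conservative from every start $(\tau,s)$ with $\delta_\tau>0$.

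Identity (2) also holds for $d^z$, with $R_t$ multiplied entrywise by $1+z\xi_t$. Iterating it gives
$$u(z)=\sum_\tau\delta_\tau\sum_sd_\tau^z(s)\,G_{\tau,s}(z),\qquad G_{\tau,s}(z)=\mathbb E^R_{\tau,s}\prod_{t\ge\tau}\big(1+z\xi_t(s_t,s_{t+1})\big).\tag{7}$$

**Step 2: bounding $G$.** Fix a start with $\delta_\tau\ge e^{-4L}$, and drop the subscripts. We show that
$$|G'|\lesssim L,\qquad G''\ge G'^2-CL.\tag{8}$$

Let $\zeta_t(s)=\sum_yR_t(s,y)\xi_t(s,y)=\dot Q_t\Phi_{t+1}(s)/\bar\Phi_t(s)$. By (5) and Lemma B.1(a),
$$\mathbb E^R\sum_t|\zeta_t|\lesssim\sum_j\eta_jL^{S-j+1}\lesssim L.$$
Since $G'=\mathbb E^R\sum_t\zeta_t$, this proves the first bound in (8).

Let $W_t(s)=\mathbb E^R[\sum_{t'\ge t}\zeta_{t'}\mid s_t=s]$. Splitting $\zeta$ by sign writes $W$ as a difference of two nonnegative superharmonic functions. Each is at most $ST$ and has initial value $O(L)$. Apply Lemma B.1(b) to the chain $R$, which has width $S-1$, after dividing by $ST$. This gives
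$$\eta_j\,\Omega_j^R(W)\lesssim L.\tag{9}$$

We have $G''=\mathbb E^R[(\sum_t\xi_t)^2-\sum_t\xi_t^2]$. Decomposing the variance of $\sum_t\xi_t$ into martingale increments yields
$$G''-G'^2=\mathbb E^R\sum_t\Big[\mathrm{Var}_{\tilde q}(W_{t+1})+2\,\mathrm{Cov}_{\tilde q}(\xi_t,W_{t+1})-\zeta_t^2\Big],\tag{10}$$
where $\tilde q=R_t(s_t,\cdot)$. The terms $\zeta_t^2\le S|\zeta_t|$ contribute $O(L)$.

Fix one step with row $q$, and write $q_j=q(y_j)$ and $W=W_{t+1}$. Let
$$\kappa=\sum_y\big(\sqrt{q(y)}-\sqrt{\tilde q(y)}\big)^2\le\mathrm{KL}(\tilde q\|q)=\mathcal H_t.$$
Split $\xi_t=\sum_{j\ge2}\xi^j$, where
$$\xi^j=\dot q(y_j)\big(\mathbf 1_{y_j}/q_j-\mathbf 1_{y_1}/q_1\big).$$
Call $j$ *light* if $q_j\le16\kappa$, and *heavy* otherwise.

*Light ranks.* Here $\tilde q(y_j)\le25\kappa$, so $\mathbb E_{\tilde q}(\xi^j)^2\le\tilde q(y_j)+Sq_j\lesssim\kappa$. If $\xi^{\rm light}$ is the sum of the light terms, then
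$$\mathrm{Var}_{\tilde q}(W)+2\,\mathrm{Cov}_{\tilde q}(\xi^{\rm light},W)\ge-\mathrm{Var}_{\tilde q}(\xi^{\rm light})\ge-C\kappa.$$

*Heavy ranks.* Here $\tilde q(y_i)/q_i\in[1/2,2]$ for all $i\le j$. Hence
$$|\mathrm{Cov}_{\tilde q}(\xi^j,W)|\le2\eta_j\sum_{y\in\{y_1,y_j\}}\sum_{y'}q_j\tilde q(y')\,|W(y)-W(y')|\lesssim\eta_j\,\mathrm{osc}_j(\tilde q,W).$$
For the last step, extend $\{y,y'\}$ to a set of size $j$ using states from $\{y_1,\dots,y_j\}$. On this set, $\tilde q\ge q_j\tilde q(y')/2$.

Insert both estimates into (10), and sum them using (3) and (9). This proves (8).

**Step 3: conclusion.** Differentiate (7), using $G_{\tau,s}(0)=1$ and $\sum_sd_\tau^z(s)=1$:
$$u'=\sum_{\tau,s}\delta_\tau d_\tau(s)G_{\tau,s}',\qquad u''=\sum_{\tau,s}\delta_\tau\big(2d_\tau'(s)G_{\tau,s}'+d_\tau(s)G_{\tau,s}''\big).$$
Every start satisfies $|G'|\le ST$ and $|G''|\le S^2T^2$. So the times with $\delta_\tau<e^{-4L}$ cause a total error of $O(T^3e^{-4L})=O(u)$.

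By (6) and (8), we get $|u'|\lesssim Lu$ and
$$u''\ge\sum_{\tau,s}\delta_\tau d_\tau(s)G_{\tau,s}'^2-CLu\ge u'^2/u-CLu.$$
The last step is Cauchy–Schwarz. Dividing by $u$ finishes the proof. ∎

## Appendix D. Proofs of the Upper Bounds

### D.1 Describing superlevel sets

**Lemma D.1.** *Let $x_1,\dots,x_N\in[0,1]^D$, $|v_i|\le1$ and $\gamma\in(0,1]$. Suppose that*
$$\langle v_i,x_k-x_i\rangle<|x_k-x_i|^2/2-\gamma\quad\text{for all }k>i.$$
*Then $N\lesssim\gamma^{-(D+1)/2}$.*

*Proof.* Let $\rho_i(c)$ be the distance from $c$ to $\{x_i,\dots,x_N\}$. For $i<N$, consider the points
$$c=x_i+\lambda v_i+e,\qquad\lambda\in[1/4,1/2],\quad|e|\le\sqrt\gamma/4.$$
For $k>i$ and $w=x_k-x_i$, the hypothesis gives
$$|c-x_k|^2-|c-x_i|^2\ge(1-\lambda)|w|^2+2\lambda\gamma-2|e||w|\ge\gamma/2-2|e|^2\ge3\gamma/8.$$

Put $a=|v_i|+\sqrt\gamma$. Since $|c-x_i|\le a$, we get $\rho_{i+1}(c)-\rho_i(c)\gtrsim\gamma/a$. These points $c$ lie in $[-1,2]^D$ and fill a volume $\gtrsim a\gamma^{(D-1)/2}$.

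Because $\rho_{i+1}\ge\rho_i$ everywhere, the integral of $\rho_i$ over this cube grows by $\gtrsim\gamma^{(D+1)/2}$ at each step. The integral is bounded by a constant. ∎

Call a function $\phi$ on a subset of $[0,1]^D$ *$\Lambda$-regular* if for each $x$ there is $v$ with $|v|\le\Lambda$ and
$$\phi(x')\ge\phi(x)+\langle v,x'-x\rangle-\Lambda|x'-x|^2/2\quad\text{for all }x'.$$
We also allow $\phi\equiv-\infty$.

**Lemma D.2.** *Let $\phi_1\le\dots\le\phi_H$ be $\Lambda$-regular on a finite set $X\subseteq[0,1]^D$. Let $y\in\mathbb R$ and $0<\kappa\le\Lambda$. There is a list of $O((\Lambda/\kappa)^{(D+1)/2})$ balls with time stamps such that the union $U_t$ of those with stamp at most $t$ satisfies*
$$\{\phi_t\ge y+\kappa\}\subseteq U_t\cap X\subseteq\{\phi_t\ge y\}\quad\text{for all }t.$$

*Proof.* Go through $t=1,\dots,H$. While some uncovered $x\in X$ has $\phi_t(x)\ge y+\kappa$, take its vector $v$ and add the ball
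$$\{x':\langle v,x'-x\rangle-\Lambda|x'-x|^2/2\ge-\kappa\}$$
with stamp $t$. Regularity and monotonicity give both inclusions. The chosen points satisfy Lemma D.1 with the vectors $v/\Lambda$ and $\gamma=\kappa/\Lambda$. ∎

### D.2 Proof of Theorem 5.1

Assume $\varepsilon\le1/4$. Constants may now depend on $\varepsilon$. A randomized Markov policy is a mixture of deterministic ones, with weights that do not depend on the environment. So it suffices to treat deterministic $\pi$.

**Cells.** Mix every non-stopping row with the uniform row, giving the latter weight $\varepsilon/H$. This changes each value by at most $\varepsilon$. With $L=\ln(HS/\varepsilon)$, all entries of these rows are now at least $e^{-L}$.

A *cell* fixes, for each variable row, the order of its entries and an interval $[a,a(1+L^{j-S})]$ containing its $j$-th largest entry, for each $j\ge2$. There are $O(L^{S-j+1})$ choices of interval for rank $j$. So $O(L^{mS(S-1)/2})$ cells cover all transition models.

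Rescaling the intervals identifies each cell with a convex subset of $[0,1]^D$. Assign each sampled environment to one cell that contains it.

**Restarting.** Modify the process as follows. When $\pi$ selects a stopping pair $e$, record a *mark* of type $e$ and move to a uniform state of $[S]$. The result is a conservative chain on $[S]$ with entries at least $e^{-L}$.

Let $Y_t$ be the number of marks up to time $t$, and let $E_i$ be the type of the $i$-th mark. Put $f_e(t)=\mathbb P(Y_t\ge1,E_1=e)$. The value of $\pi$ in the smoothed environment is $\sum_er(e)f_e(H)$. Define
$$F_{e,k}(t)=\mathbb E\sum_{i\le Y_t}\mathbf 1\{E_i=e\}\binom{i-1}k.$$
This is the sum, over $t_1<\dots<t_{k+1}\le t$, of the probability of marks at all these times with the last of type $e$. It is nondecreasing in $t$. By the Markov property, it is a sum of products of $k+1$ multi-step transition probabilities.

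At each point of a cell, every unit direction satisfies the hypothesis of Lemma 5.5. So the logarithm of each nonzero factor has gradient $O(L)$ and Hessian $\succeq-O(L)I$. Products add such bounds. Sums preserve them, because log-sum-exp is convex and its gradient is a probability vector. Hence $\ln F_{e,k}(t)$ is $O((k+1)L)$-regular on each cell.

**Recovering the value from moments.** Fix an environment. Let $t^*$ be the first $t$ with $\mathbb P(Y_t=0)<\varepsilon$, or $H$ if there is none.

At every time before $t^*$, some state avoids further marks before $t^*$ with probability at least $\varepsilon$. Restarts are uniform, so each mark before $t^*$ is the last one before $t^*$ with probability at least $\varepsilon/S$. Time $t^*$ adds at most one mark. With $\vartheta=1-\varepsilon/S$, it follows that
$$\mathbb P(Y_t\ge i)\le2\vartheta^{i-1}\qquad(t\le t^*).\tag{11}$$

Polynomials are dense in the weighted space $\ell^1(\mathbb Z_{\ge0},\vartheta^i)$. Indeed, suppose a bounded sequence $h$ annihilates them. Then $\sum_ih_i\vartheta^ix^i$ is analytic for $|x|<1/\vartheta$ and vanishes with all derivatives at $x=1$, so $h=0$.

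We can therefore choose $P(i)=\sum_{k\le k_0}c_k\binom ik$, depending only on $S$ and $\varepsilon$, with
$$\sum_{i\ge0}\vartheta^i\,|P(i)-\mathbf 1\{i=0\}|\le\varepsilon/4.$$
By (11), for $t\le t^*$,
$$\sum_e\Big|\sum_{k\le k_0}c_kF_{e,k}(t)-f_e(t)\Big|\le\varepsilon/2.$$
Also by (11), these moments are bounded by a constant $F_{\max}$. Let $a=\varepsilon/(4SA\sum_k|c_k|)$. Knowing the moments to within $2a$ then gives estimates with
$$\sum_e|\hat f_e(t)-f_e(t)|\le\varepsilon\qquad(t\le t^*).\tag{12}$$

**Encoding a policy.** Fix a cell, and let $X$ be its sample points. For every $e$, every $k\le k_0$ and every $1\le i\le\lceil F_{\max}/a\rceil$, apply Lemma D.2 to $\ln F_{e,k}$ with $y=\ln(ia)$ and $\kappa=\ln(1+1/i)$.

Merge the resulting lists in order of time stamp. For each ball, record three things: its label $(e,k,i)$, its intersection with $X$, and whether it is the last ball with its stamp. Discard the stamps themselves.

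The merged list has $O(L^{(D+1)/2})$ entries. Balls have VC dimension $D+1$, so there are at most $(n+1)^{D+1}$ possible intersections. Over all cells, the number of possible codes is at most
$$\exp\big(CL^\alpha\ln(n+1)\big).$$

**Decoding.** Fix a sample point $x$. The prefix of the list up to stamp $t$ determines an estimate of $F_{e,k}(t)$. This estimate is $a$ times the largest $i$ for which a ball labelled $(e,k,i)$ contains $x$, or zero if there is none. For $t\le t^*$, its error is at most $2a$.

The decoder scans these prefixes in order, starting with the empty one. It outputs $\hat f$ at the first prefix with $\sum_e\hat f_e>1-2\varepsilon$. If there is no such prefix, it uses the full list.

The chosen prefix corresponds to some time $t\le t^*$. This is clear if $t^*=H$, and otherwise (12) shows that the test is met at $t^*$. If the test is met at $t$, then $\sum_ef_e(t)>1-3\varepsilon$, so less than $3\varepsilon$ of the mass stops later. If it is never met, we may take $t=H$. In both cases,
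$$\sum_e|\hat f_e-f_e(H)|\le4\varepsilon.$$

Given the sample, the code therefore determines every $V_{M_i}^\pi$ to within $5\varepsilon$. Symmetrization and Massart's finite class lemma give
$$\mathbb E\Delta_n\le10\varepsilon+C'\sqrt{L^\alpha\ln(n+1)/n}.$$
This is at most $11\varepsilon$ once $n\ge C''L^\alpha\ln L$. Rescaling $\varepsilon$ finishes the proof. ∎

### D.3 Proof of Theorem 5.4

The lower bound is Theorem 4.1 with $S-1$ non-terminal states.

For the upper bound, treat all $m=SA$ rows as variable. Smooth them with weight $\varepsilon/H^2$, and let $L=\ln(H^2S/\varepsilon)$. Returns never exceed $H$, so values change by at most $\varepsilon$.

For deterministic $\pi$, write $V^\pi=\sum_er(e)N_e$, where $N_e$ is the expected number of visits to the pair $e$. Each $N_e$ either vanishes identically or lies in $[e^{-L},e^L]$. As above, $\ln N_e$ is $O(L)$-regular on each cell.

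Apply Lemma D.2 to this single function at $O(L/\varepsilon)$ levels spaced by $\kappa=\varepsilon$. This determines each $N_e$ within a factor $e^{2\varepsilon}$. Since $V^\pi\le1+\varepsilon$, it determines $V^\pi$ to within $O(\varepsilon)$. The number of balls is $O(L^{\alpha(S,SA)+1})$, and the counting argument of D.2 completes the proof. ∎
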